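\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{On Probability Guarantees of the Split Covariance Intersection Filter for Gaussian-Dominated Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The split covariance intersection filter (split CIF) bounds the covariance of its error, whereas a safety requirement concerns the probability that the error leaves a prescribed region. This note closes the gap for deterministic gains and weights, and for source errors that are Gaussian or dominated by Gaussians in convex order. The dependent parts of the errors may have any joint law. We prove that the probability of leaving any closed convex region is at most $\e=2.718\ldots$ times the value computed from the reported Gaussian. The constant is best possible and holds in every dimension, after any number of fusions. For one fusion of exactly Gaussian sources with weight $w$, the factor $1/\min(w,1-w)$ is also valid, and it is attained at $w=1/2$. Both bounds rest on a splitting theorem for Gaussian measures of convex sets, which we derive from the Hodge--Riemann relations for polytopes. For origin-symmetric convex regions, choosing the weight of a fusion to optimize the reported probability is a convex problem.
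\end{abstract}

\section{Introduction}

The split CIF was introduced in \cite{Julier} and its consistency was established in \cite{Li2013}. The note \cite{Li2021} shows that its $w$-optimization step, which minimizes the determinant of the fused covariance, is convex, and \cite{Li2026} develops a fast solver. For two estimates the resulting covariance bound is optimal \cite{Cros}, as was known earlier for ordinary covariance intersection \cite{Reinhardt}.

These results concern second moments. In an application such as vehicle localization, however, the determinant stands in for something else: the probability that the error stays inside a lane, a box or an ellipsoid. Computing this probability from a Gaussian with the reported covariance needs justification. Even if each source error is Gaussian, unknown dependence means that the errors need not be \emph{jointly} Gaussian, so the fused error need not be Gaussian at all. Chebyshev's inequality remains valid, but is very weak at small risks. Alternatively, H\"older's inequality shows that the fused error is subgaussian, and \cite{vH} then compares it with a Gaussian whose covariance is inflated by a universal constant. Such an inflation changes a small probability by a power.

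This note complements \cite{Li2021} by showing that, for Gaussian-dominated sources and deterministic gains and weights, no covariance inflation is needed. Multiplying the reported risk by $\e$ suffices for all closed convex regions (Theorem~\ref{th:main}). The main tool is a geometric statement: a convex region for the fused Gaussian can be split into convex regions for the source Gaussians without lowering the weighted geometric mean of the probabilities (Theorem~\ref{th:split}). We also carry the convexity result of \cite{Li2021} over from the determinant to the probability of a symmetric convex region (Theorem~\ref{th:convex}). This last step is a short consequence of \cite{CFM}.

The closest earlier work outside data fusion is the following. Concavity in the covariance of an \emph{expected} free energy under transitive symmetry is proved in \cite[Sec.~5]{CHI}, and \cite{vH} explains how comparisons for transitive processes lead to convex order, following Fernique and J.~Liu. Our intermediate Lemma~\ref{lm:cx} is a statement of this expectation type and is not claimed as a main contribution. We obtain it as a limiting case of the splitting of \emph{probabilities}. For half-lines, the factor $\e$ goes back to Kemperman (see \cite{Pinelis}), and the extremal couplings of two scalars are classical \cite{Ruschendorf}. Convex partitions appear in extremal problems for the convex order in \cite{KMSW}, and the Hodge--Riemann relations of degree two are applied to a different problem of convexity in \cite{vH2}. To our knowledge, Theorems~\ref{th:main} and~\ref{th:split} are new.

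\section{The probability guarantee problem}

A \emph{region} is a closed convex set. For $\bP\geq0$, let $\gamma_{\bP}$ be the centered Gaussian law with covariance $\bP$, and let $\Phi$ be the standard normal distribution function. Inequalities between vectors are entrywise. We say that $x$ is \emph{dominated} by $\gamma_{\bP}$, and write $x\preceq\gamma_{\bP}$, if $x$ is integrable and
\begin{equation*}
\E f(x)\leq\int f\,d\gamma_{\bP}\quad\text{for every finite convex } f .
\end{equation*}
Centered Gaussians with covariance at most $\bP$ are dominated by $\gamma_{\bP}$. A centered scalar with $|x|\leq a$ is dominated by $\gamma_{\pi a^2/2}$. Domination is preserved by linear maps and, by conditioning, by sums of independent vectors.

An estimate has an error $x=x_d+x_i$ and a reported covariance $\bP=\bP_d+\bP_i$. It is \emph{admissible} if $x_d$ and $x_i$ are independent, $x_d\preceq\gamma_{\bP_d}$ and $x_i\preceq\gamma_{\bP_i}$.

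A \emph{step} takes two estimates for which the three vectors $(x_{1d},x_{2d})$, $x_{1i}$ and $x_{2i}$ are mutually independent. Nothing is assumed about the dependence between $x_{1d}$ and $x_{2d}$. With deterministic gains $\bK_1,\bK_2$ and a deterministic $w\in[0,1]$, it returns
\begin{align}\label{eq:step}
x_d&=\bK_1x_{1d}+\bK_2x_{2d},\qquad x_i=\bK_1x_{1i}+\bK_2x_{2i},\nonumber\\
\bP_d&=\bK_1\bP_{1d}\bK_1^T/w+\bK_2\bP_{2d}\bK_2^T/(1-w),\nonumber\\
\bP_i&=\bK_1\bP_{1i}\bK_1^T+\bK_2\bP_{2i}\bK_2^T .
\end{align}
A zero denominator is allowed only under a zero numerator, and that term is then dropped. The fusion of \cite{Li2013,Li2021} is the case $\bK_k=\bP(w)\bP_k(w)^{-1}$, where
\begin{align}\label{eq:P}
\bP_1(w)&=\bP_{1d}/w+\bP_{1i}>0,\nonumber\\
\bP_2(w)&=\bP_{2d}/(1-w)+\bP_{2i}>0,\nonumber\\
\bP(w)&=(\bP_1(w)^{-1}+\bP_2(w)^{-1})^{-1}
\end{align}
for $w\in(0,1)$, with limits taken at the endpoints. In this case $\bP_d+\bP_i=\bP(w)$. Other gains in (\ref{eq:step}) give linear prediction and updates with partial measurements.

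A \emph{reset} declares the whole error to be dependent, replacing $(x_d,x_i,\bP_d,\bP_i)$ by $(x,0,\bP,0)$. A \emph{run} is a finite sequence of steps and resets that starts from admissible sources. Estimates may be reused whenever the independence required by each step holds, so runs cover networks with loops.

\begin{theorem}\label{th:main}
Let $C$ be any region.

(a) Every estimate produced by a run satisfies
\begin{equation}\label{eq:main}
\Pr\{x\notin C\}\leq \e\,\bigl(1-\gamma_{\bP}(C)\bigr).
\end{equation}

(b) Consider one step with $w\in(0,1)$, in which each of the four input parts is centered Gaussian with its reported covariance. Then (\ref{eq:main}) also holds with $1/\min(w,1-w)$ in place of $\e$.

(c) No constant smaller than $\e$ is valid in (a), and the constant $2$ in (b) is attained at $w=1/2$. Both statements hold already for scalar fusions (\ref{eq:P}) with determinant-optimal weights.
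\end{theorem}

Integration over sublevel sets extends both bounds to the expectation of any nonnegative, lower semicontinuous, quasi-convex loss. Some assumption beyond covariances is necessary: a centered scalar of unit variance can exceed $r$ with probability of order $r^{-2}$.

\section{Splitting of convex regions}

The dependent error in (\ref{eq:step}) is a convex combination of two vectors, and $\bP_d$ is the same combination of their reported covariances. Indeed, put $w_1=w$, $w_2=1-w$ and
\begin{equation}\label{eq:y}
y_k=\bK_kx_{kd}/w_k,\qquad \bS_k=\bK_k\bP_{kd}\bK_k^T/w_k^2 .
\end{equation}
Then $x_d=\sum_k w_ky_k$ and $\bP_d=\sum_k w_k\bS_k$. We therefore look for regions $C_k$ such that $y_k\in C_k$ for all $k$ forces $x_d\in C$, whatever the dependence.

\begin{theorem}\label{th:split}
Let $\bS_1,\dots,\bS_N\geq0$, let $w_k>0$ with $\sum_kw_k=1$, and put $\bS=\sum_kw_k\bS_k$. For every region $C$ there are regions $C_1,\dots,C_N$ with
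\begin{equation}\label{eq:split}
\sum_kw_kC_k\subseteq C,\qquad
\prod_k\gamma_{\bS_k}(C_k)^{w_k}\geq\gamma_{\bS}(C).
\end{equation}
\end{theorem}

The sum of sets is the Minkowski sum. When all $\bS_k$ are equal, log-concavity gives the opposite inequality for every splitting, so (\ref{eq:split}) is then an equality. The choice $C_k=C$ fails in general, as one sees from $\bS_1=2$, $\bS_2=0$, equal weights and a long symmetric interval.

We first treat orthants. For an $m\times m$ matrix $\bB\geq0$ and $b\in\R^m$, define
\begin{equation*}
F(\bB,b)=\gamma_{\bB}\{z:z\leq b\}.
\end{equation*}
As in \cite{Li2021}, the proof comes down to the sign of a second derivative of a logarithm. Two derivatives of $F$ in $\bB$ amount to four derivatives in $b$, and we control these through volumes of polytopes.

The \emph{index} of a quadratic form is its number of negative eigenvalues. An upper bound on the index survives limits and composition with linear maps. For a polynomial $p$, we write $p(\partial)$ for the corresponding differential operator.

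\begin{lemma}\label{lm:HR}
Let $\{y\in\R^d:a_j^Ty\leq h_j,\ j=1,\dots,M\}$ be a simple $d$-dimensional polytope with $M$ facets, where $d\geq4$. Let $V$ be its volume as a function of the right-hand sides, which is a polynomial near $h$. On homogeneous quadratic polynomials $p$, the form $p\mapsto(p(\partial)^2V)(h)$ has index $M-d-1$.
\end{lemma}

This is the degree-two case of the hard Lefschetz theorem and Hodge--Riemann relations of McMullen \cite{McMullen}, in the formulation of Timorin \cite{Timorin}. In detail, let $\mathcal A$ be the algebra of constant-coefficient differential operators modulo those annihilating $V$, and let $\ell=\sum_jh_j\partial_j$. Then $\dim\mathcal A^1=M-d$, and
\begin{equation*}
\mathcal A^2=\R\ell^2\oplus\ell\,\mathcal P^1\oplus\mathcal P^2 ,
\end{equation*}
where $\mathcal P^j$ is the primitive subspace of degree $j$ and $\dim\ell\,\mathcal P^1=M-d-1$. The three summands are orthogonal for the form $p^2\ell^{d-4}V=(d-4)!\,(p^2V)(h)$, which is respectively positive, negative and positive definite on them.

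\begin{lemma}\label{lm:index}
Let $\bB>0$ and $b\in\R^m$. On polynomials of degree at most two in $m$ variables, the form $Q(p)=p(\partial_b)^2F(\bB,b)$ has index at most $m$.
\end{lemma}

\begin{proof}
We approximate $F$ by volumes of polytopes with $M-d-1\leq m$. In this proof $|y|$ denotes the sum of the entries of $y$.

\emph{Polytopes.} Fix $\epsilon>0$, an $m\times r$ matrix $\bA$ and an integer $\nu\geq10$. Put $d=6m+r+\nu$. Let $V_\nu(s,b)$ be the volume of the set of nonnegative $(\xi,y,\zeta)\in\R^{6m}\times\R^r\times\R^\nu$ satisfying
\begin{equation}\label{eq:poly}
|\xi|+|y|+|\zeta|\leq s,\qquad \epsilon t+\bA y\leq b,
\end{equation}
where $t_u=\xi_{u,1}+\dots+\xi_{u,6}$ for $u=1,\dots,m$.

With slack variables, (\ref{eq:poly}) becomes a system of $m+1$ equations. Call $(s,b)$ generic if it is not in the span of any $m$ columns of this system. Generic points are dense. At such a point every vertex has exactly $m+1$ positive variables, counting slacks, and hence exactly $d$ active inequalities. So the polytope is either empty, in which case $V_\nu=0$ nearby, or simple and $d$-dimensional with at most $d+m+1$ facets. In the latter case each inequality either defines its own facet or is strict on the whole polytope, and $V_\nu$ is locally independent of the strict ones. By Lemma~\ref{lm:HR}, the form $p\mapsto p(\partial_s,\partial_b)^2V_\nu$ on homogeneous quadratics has index at most $m$ at generic points.

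\emph{Exponential variables.} Integrate out $\zeta$, and integrate out $\xi$ for given $t$. Then substitute $t=(b-\bA y-\eta)/\epsilon$ with $\eta\geq0$. This gives
\begin{align*}
\frac{\nu!}{\nu^\nu}V_\nu(\nu+s,b)
=\epsilon^{-m}\int_{\eta,y\geq0}\ &\prod_{u=1}^m\frac{(t_u)_+^5}{5!}\\
&\times\Bigl(1+\frac{s-|t|-|y|}{\nu}\Bigr)_+^{\nu}d\eta\,dy .
\end{align*}
The integrand is $C^4$ in $(s,b)$, and its support is bounded, locally uniformly in $(s,b)$. Thus $V_\nu$ is $C^4$ and the index bound holds at all points.

At $s=0$, the derivatives of the integrand of order at most four vanish unless $t\geq0$. There they are bounded, uniformly in $\nu$, by a constant times the integrable function $(1+|t|)^{5m}\exp(-(|t|+|y|)/2)$. By dominated convergence, these derivatives of the integral converge as $\nu\to\infty$ to those of $\e^sG(b)$, where
\begin{equation*}
G(b)=\Pr\{\epsilon T+\bA Y\leq b\}.
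\end{equation*}
Here all entries of $T$ and $Y$ are independent, those of $T$ have density $t_+^5\e^{-t}/5!$, and those of $Y$ are standard exponential. The operator $\partial_s$ acts on $\e^sG$ as the identity. Hence $p\mapsto p(\partial_b)^2G(b)$ has index at most $m$ on polynomials of degree at most two.

\emph{Gaussian limit.} Let $a_1,\dots,a_m$ be the columns of $\bB^{1/2}$. Let $\bA$ contain $j$ copies of each of the columns $\pm a_u/\sqrt{2j}$. By the central limit theorem, $\bA Y$ converges in law to $\gamma_{\bB}$ as $j\to\infty$. The distribution function of $\epsilon T$ has bounded continuous derivatives up to order four. So $G$ and these derivatives converge pointwise to $\E F(\bB,b-\epsilon T)$ and its derivatives. Finally let $\epsilon\to0$, using that $F(\bB,\cdot)$ also has bounded continuous derivatives. The index bound passes through both limits.
\end{proof}

We next show that translations already use up all $m$ negative directions.

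\begin{lemma}\label{lm:concave}
Let $v\in\R^m$ have positive entries. The function
\begin{equation}\label{eq:L}
L_v(\bB)=\min_{b\in\R^m}\{v^Tb-\ln F(\bB,b)\}
\end{equation}
is concave on the positive definite matrices.
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{eq:strict}
\nabla_b^2\ln F(\bB,b)<0 .
\end{equation}
Write $\bB=\bB_0+\tau^2\bI$ with $\bB_0>0$ and $\tau>0$, and let $\rho$ be the density of $\gamma_{\bB_0}$. Then $F(\bB,b)=\int\rho(b-z)\prod_u\Phi(z_u/\tau)\,dz$, so
\begin{equation*}
\nabla_b^2\ln F=-\bB_0^{-1}+\bB_0^{-1}\bM\bB_0^{-1},
\end{equation*}
where $\bM$ is the covariance of the probability density $\e^{-U(z)}$ proportional to the integrand. Since $(\ln\Phi)''<0$, we have $\nabla^2U>\bB_0^{-1}$ everywhere. The Brascamp--Lieb variance inequality \cite{BL} gives $\bM\leq\E(\nabla^2U)^{-1}<\bB_0$, which proves (\ref{eq:strict}).

The objective in (\ref{eq:L}) is coercive, because $v$ is positive and $F(\bB,b)\leq\min_u\Phi(b_u/\sqrt{\bB_{uu}})$. So the minimizer $b$ exists and is unique, and $L_v$ is smooth by (\ref{eq:strict}) and the implicit function theorem. At this $b$, define for polynomials $p$ of degree at most two without constant term
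\begin{equation*}
R(p)=\frac{p(\partial)^2F}{F}-\Bigl(\frac{p(\partial)F}{F}\Bigr)^2
=\frac1F\,Q\Bigl(p-\frac{p(\partial)F}{F}\Bigr),
\end{equation*}
where $p(\partial)F/F$ is evaluated at $b$ and treated as a constant. By Lemma~\ref{lm:index}, $R$ has index at most $m$. On linear polynomials $R$ is the form (\ref{eq:strict}), so it is negative definite on an $m$-dimensional subspace.

Given a symmetric $\bH\neq0$, we can therefore choose $\beta\in\R^m$ so that
\begin{equation*}
p(\partial)=\sum_{u,u'}\bH_{uu'}\partial_u\partial_{u'}+\sum_u\beta_u\partial_u
\end{equation*}
is $R$-orthogonal to all linear polynomials. Then $R(p)\geq0$, since otherwise the index would be at least $m+1$. Along the path $(\bB+t\bH,\,b+t\beta/2)$, the heat equation shows that $d/dt$ acts on $F$ and its $b$-derivatives as $p(\partial)/2$. Hence
\begin{equation*}
\frac{d^2}{dt^2}\ln F(\bB+t\bH,\,b+t\beta/2)\Big|_{t=0}=\frac{R(p)}4\geq0 .
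\end{equation*}
The objective of (\ref{eq:L}) along this path bounds $L_v(\bB+t\bH)$ from above, with equality at $t=0$. Thus the second derivative of $L_v(\bB+t\bH)$ at $t=0$ is at most $-R(p)/4\leq0$.
\end{proof}

\begin{lemma}\label{lm:orthant}
Let $\bB_k\geq0$ and $\bB=\sum_kw_k\bB_k$, with weights as in Theorem~\ref{th:split}. For every $b$ there are $b_1,\dots,b_N\in\R^m$ with
\begin{equation*}
\sum_kw_kb_k=b,\qquad\prod_kF(\bB_k,b_k)^{w_k}\geq F(\bB,b).
\end{equation*}
\end{lemma}

\begin{proof}
Suppose first that all $\bB_k>0$. Maximize $\sum_kw_k\ln F(\bB_k,b_k)$ subject to $\sum_kw_kb_k=b$. The maximum is attained: if feasible points tend to infinity, their smallest entry tends to $-\infty$, and so does the objective. At a maximizer the gradients $\nabla_b\ln F(\bB_k,b_k)$ have a common value $v$, whose entries are positive. By (\ref{eq:strict}), $b_k$ attains $L_v(\bB_k)$. Lemma~\ref{lm:concave} now gives
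\begin{align*}
v^Tb-\sum_kw_k\ln F(\bB_k,b_k)&=\sum_kw_kL_v(\bB_k)\\
&\leq L_v(\bB)\leq v^Tb-\ln F(\bB,b),
\end{align*}
as required.

In general we may assume $F(\bB,b)>0$. Apply the first case to the matrices $\bB_k+\epsilon\bI$ and the vector $b+\epsilon^{1/4}\mathbf 1$, where $\mathbf 1$ has all entries one, and call the result $b_k^\epsilon$. We have
\begin{equation*}
F(\bB+\epsilon\bI,\,b+\epsilon^{1/4}\mathbf 1)\geq F(\bB,b)\,\Phi(\epsilon^{-1/4})^m .
\end{equation*}
So each $F(\bB_k+\epsilon\bI,b_k^\epsilon)$ stays away from zero as $\epsilon\to0$. The $b_k^\epsilon$ are therefore bounded below, and the constraint bounds them above. Take a subsequence with $b_k^\epsilon\to b_k$. As orthants are closed, $F(\bB_k,b_k)\geq\limsup F(\bB_k+\epsilon\bI,b_k^\epsilon)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:split}]
For a polyhedron $C=\{y:\bT y\leq b\}$, apply Lemma~\ref{lm:orthant} with $\bB_k=\bT\bS_k\bT^T$ and take $C_k=\{y:\bT y\leq b_k\}$.

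A general region is the intersection of a decreasing sequence of polyhedra $C^j$. Let $C_k^j$ be their splittings. By compactness of closed sets under Kuratowski convergence, we may pass to a subsequence along which each $C_k^j$ converges to a closed convex set $C_k$, possibly empty. Every point of $C_k$ is a limit of points of $C_k^j$, so $\sum_kw_kC_k\subseteq C$. Every point lying in infinitely many $C_k^j$ lies in $C_k$, so Fatou's lemma gives $\gamma_{\bS_k}(C_k)\geq\limsup_j\gamma_{\bS_k}(C_k^j)$. This proves (\ref{eq:split}).
\end{proof}

\section{Probability guarantees of the split CIF}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Put $c=1/\min(w,1-w)$. In (\ref{eq:y}), $y_k$ has law $\gamma_{\bS_k}$. Split an arbitrary region $D$ into $D_1,D_2$ by Theorem~\ref{th:split}. The union bound and the inequality of arithmetic and geometric means give
\begin{align*}
\Pr\{x_d\notin D\}&\leq c\sum_kw_k\bigl(1-\gamma_{\bS_k}(D_k)\bigr)\\
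&\leq c\Bigl(1-\prod_k\gamma_{\bS_k}(D_k)^{w_k}\Bigr)\leq c\bigl(1-\gamma_{\bP_d}(D)\bigr).
\end{align*}
The function $h(y)=\gamma_{\bP_i}(C-y)$ is upper semicontinuous, and it is log-concave by Pr\'ekopa's theorem \cite{Prekopa}. So each set $\{h\geq t\}$ is a region. Since $x_i$ has law $\gamma_{\bP_i}$ and is independent of $x_d$,
\begin{align*}
\Pr\{x\notin C\}&=\int_0^1\Pr\{h(x_d)<t\}\,dt\\
&\leq c\int_0^1\gamma_{\bP_d}\{h<t\}\,dt=c\bigl(1-\gamma_{\bP}(C)\bigr).\qedhere
\end{align*}
\end{proof}

Repeating this argument along a run would multiply the constants. To avoid that, we propagate domination, which loses nothing, and convert it into a probability only once at the end.

\begin{lemma}\label{lm:cx}
In the setting of Theorem~\ref{th:split}, let $y_k\preceq\gamma_{\bS_k}$ have an arbitrary joint law. Then $\sum_kw_ky_k\preceq\gamma_{\bS}$.
\end{lemma}

\begin{proof}
By monotone convergence it suffices to test functions $f(y)=\max_u(\bT y-b)_u$. For $\sigma>0$, apply Lemma~\ref{lm:orthant} with $\bB_k=\bT\bS_k\bT^T+\sigma^2\mathbf 1\mathbf 1^T$, and put $f_k(y)=\max_u(\bT y-b_k)_u$. With $z\sim\gamma_{\bS}$ and $z_k\sim\gamma_{\bS_k}$, its conclusion reads
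\begin{equation}\label{eq:lift}
\ln\E\,\Phi(-f(z)/\sigma)\leq\sum_kw_k\ln\E\,\Phi(-f_k(z_k)/\sigma).
\end{equation}
Put $\kappa=\sqrt{2/\pi}$. Since $-1\leq(\ln\Phi)''\leq0$,
\begin{equation*}
-\kappa t-t^2/2\leq\ln(2\Phi(-t))\leq-\kappa t .
\end{equation*}
Let $a^2$ be the largest diagonal entry of the matrices $\bT\bS_k\bT^T$. Whatever $b_k$ is, $f_k(z_k)$ is an $a$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\ln\E\exp(-\lambda f_k(z_k))\leq-\lambda\E f_k(z_k)+\lambda^2a^2/2$. Use this with $\lambda=\kappa/\sigma$ on the right of (\ref{eq:lift}), and Jensen's inequality on the left. We obtain
\begin{equation*}
\sum_kw_k\E f_k(z_k)\leq\E f(z)+\frac{\E[f(z)^2]+\kappa^2a^2}{2\kappa\sigma}.
\end{equation*}
On the other hand, $f(\sum_kw_ky_k)\leq\sum_kw_kf_k(y_k)$ pointwise, and $\E f_k(y_k)\leq\E f_k(z_k)$. Letting $\sigma\to\infty$ completes the proof.
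\end{proof}

\begin{lemma}\label{lm:tail}
If $x\preceq\gamma_{\bP}$, then (\ref{eq:main}) holds for every region $C$.
\end{lemma}

\begin{proof}
Testing domination with the distance to the range of $\bP$ shows that $x$ lies in this range almost surely. Restricting to it, we may assume $\bP>0$, and also that $C$ is neither empty nor the whole space. By monotone convergence we may further assume that
\begin{equation*}
C=\{y:\ell_u(y)\leq0,\ u=1,\dots,m\},
\end{equation*}
where the $\ell_u$ are nonconstant affine functions, no two of which are positive multiples of each other.

Let $z\sim\gamma_{\bP}$ and $\delta>0$. For $\lambda\in[\delta,\infty)^m$ define
\begin{equation*}
f_\lambda(y)=\max\{0,\,1+\lambda_1\ell_1(y),\dots,1+\lambda_m\ell_m(y)\}.
\end{equation*}
This function is convex, nonnegative, and at least one outside $C$. Hence $\Pr\{x\notin C\}\leq\E f_\lambda(z)$. Choose $\lambda$ to minimize the right side. This is possible because $\E f_\lambda(z)\geq\lambda_u\E[\ell_u(z)_+]$ and $\E[\ell_u(z)_+]>0$.

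Let $D_u$ be the convex set on which $1+\lambda_u\ell_u$ is the unique largest term. The terms are distinct affine functions, so ties have probability zero, and
\begin{equation*}
\frac{\partial}{\partial\lambda_u}\E f_\lambda(z)=\E[\ell_u(z);\,z\in D_u].
\end{equation*}
At the minimizer this derivative is nonnegative, and it is zero unless $\lambda_u=\delta$. Therefore
\begin{equation}\label{eq:cells}
\E f_\lambda(z)\leq\sum_u\gamma_{\bP}(D_u)+\delta\sum_u\E|\ell_u(z)| .
\end{equation}

Suppose $\gamma_{\bP}(D_u)>0$, and let $\xi$ have the law of $\ell_u(z)$ given $z\in D_u$. We have just seen that $\E\xi\geq0$. By Pr\'ekopa's theorem, $\xi$ has a log-concave density and $S(t)=\Pr\{\xi>t\}$ is log-concave. As $S(\xi)$ is uniform on $(0,1)$, Jensen's inequality gives Gr\"unbaum's bound \cite{Grunbaum}:
\begin{equation*}
\ln S(0)\geq\ln S(\E\xi)\geq\E\ln S(\xi)=-1 .
\end{equation*}
Thus $\gamma_{\bP}(D_u)\leq\e\,\gamma_{\bP}(D_u\setminus C)$. The $D_u$ are disjoint, so the first sum in (\ref{eq:cells}) is at most $\e(1-\gamma_{\bP}(C))$. Now let $\delta\to0$.
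\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
An admissible estimate satisfies $x\preceq\gamma_{\bP}$, because its two parts are independent. In particular, a reset preserves admissibility.

A step preserves it too. Its outputs $x_d$ and $x_i$ are independent, and $x_i\preceq\gamma_{\bP_i}$ as a sum of independent dominated vectors. For $w\in(0,1)$, Lemma~\ref{lm:cx} applied to (\ref{eq:y}) gives $x_d\preceq\gamma_{\bP_d}$. For $w\in\{0,1\}$, the dropped summand $\bK_kx_{kd}$ is dominated by $\gamma_0$ and so vanishes, which gives the same conclusion. By induction every estimate of the run is admissible, and Lemma~\ref{lm:tail} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Take scalar standard Gaussian sources with $\bP_d=1$ and $\bP_i=0$. Then $\bP(w)=1$ for all $w$, so every weight is determinant-optimal. If the $k$th source is fused into the running estimate with $w=1-1/k$, the final error $x$ is the mean of the $N$ source errors.

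Fix $a>0$. With probability $\Phi(-a)$, draw all source errors independently from $\gamma_1$ conditioned on $(a,\infty)$. Otherwise draw them independently from $\gamma_1$ conditioned on $(-\infty,a]$. Each error has law $\gamma_1$. In the first case $x$ tends to $\mu(a)=\Phi'(a)/\Phi(-a)$ as $N\to\infty$. Taking $C=(-\infty,r]$ with $r\uparrow\mu(a)$, we see that any valid constant is at least
\begin{equation*}
\frac{\Phi(-a)}{\Phi(-\mu(a))}=\exp\int_a^{\mu(a)}\mu(t)\,dt\geq\exp\bigl(a(\mu(a)-a)\bigr).
\end{equation*}
The right side tends to $\e$ as $a\to\infty$, since $\mu(a)=a+1/a+O(a^{-3})$.

For two sources, let $q(t)=\Phi^{-1}(1-t)$, let $0<\alpha\leq1/4$, and let $U$ be uniform on $(0,1)$. Let the first error be $q(U)$. Let the second be $q(2\alpha-U)$ if $U<2\alpha$, and $q(U)$ otherwise. Both have law $\gamma_1$. Since $q$ is strictly convex on $(0,1/2)$, their mean exceeds $q(\alpha)$ almost surely on $\{U<2\alpha\}$. The region $(-\infty,q(\alpha)]$ thus has true risk $2\alpha$ and reported risk $\alpha$.
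\end{proof}

\section{Convexity of the $w$-optimization of probability}

Theorem~\ref{th:main}(a) suggests choosing the weight of a fusion by
\begin{equation}\label{eq:wopt}
w=\arg\min_{w}\ \bigl(-\ln\gamma_{\bP(w)}(C)\bigr),
\end{equation}
which minimizes the guaranteed risk in (\ref{eq:main}).

\begin{theorem}\label{th:convex}
Let $C=-C$ be a region with nonempty interior, and let $\bP(w)$ be given by (\ref{eq:P}). Then the objective in (\ref{eq:wopt}) is convex on $(0,1)$.
\end{theorem}

\begin{proof}
The value $y^T\bP_1(w)^{-1}y$ is the minimum of $w\|a\|^2+\|c\|^2$ subject to $\bP_{1d}^{1/2}a+\bP_{1i}^{1/2}c=y$, so it is concave in $w$. The same holds for $\bP_2$. Hence $\bJ(w)=\bP(w)^{-1}$ is matrix concave.

Given $w',w''\in(0,1)$, write $\bJ(w')=\bM^T\bM$ and $\bJ(w'')=\bM^T\Lambda\bM$ with $\Lambda$ positive diagonal. For $w=(1-\theta)w'+\theta w''$ with $\theta\in[0,1]$,
\begin{equation*}
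\bJ(w)\geq\bM^T\bigl((1-\theta)\bI+\theta\Lambda\bigr)\bM\geq\bM^T\Lambda^\theta\bM .
\end{equation*}
Decreasing the covariance does not decrease the Gaussian measure of a symmetric convex set \cite{Anderson}. Thus
\begin{equation*}
\gamma_{\bP(w)}(C)\geq\gamma_{\bI}(\Lambda^{\theta/2}\bM C),
\end{equation*}
with equality at $\theta=0$ and $\theta=1$. The (B)-theorem \cite{CFM} states that $t\mapsto\gamma_{\bI}(\mathrm{diag}(\e^{t_1},\dots,\e^{t_n})D)$ is log-concave for every symmetric convex $D\subseteq\R^n$. So the right side is log-concave in $\theta$, which proves the claim.
\end{proof}

When $C$ is a centered ball shrinking to a point, $-\ln\gamma_{\bP(w)}(C)+\ln\mathrm{vol}(C)$ tends to $\frac12\ln\det(2\pi\bP(w))$. The determinant criterion and its convexity \cite{Li2021} are therefore the small-region limit of (\ref{eq:wopt}) and Theorem~\ref{th:convex}.

\section{Conclusion}

For Gaussian-dominated sources and deterministic gains and weights, the Gaussian reported by the split CIF underestimates the risk of leaving a closed convex region by at most the sharp factor $\e$. A user who needs risk $\alpha$ may therefore compute with the reported Gaussian at level $\alpha/\e$, regardless of the dimension, the number of fusions and the joint law of the dependent errors. For a symmetric convex region, the best weight of a fusion for this guarantee is found by convex optimization. The results do not cover gains or weights that depend on the observed data, and they do not determine the best constant for a single Gaussian fusion with $w\neq1/2$.

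\begin{thebibliography}{99}
\bibitem{Julier} S. J. Julier and J. K. Uhlmann, ``General decentralized data fusion with covariance intersection (CI),'' in \emph{Handbook of Multisensor Data Fusion}. CRC Press, 2001.
\bibitem{Li2013} H. Li, F. Nashashibi, and M. Yang, ``Split covariance intersection filter: Theory and its application to vehicle localization,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~14, 2013.
\bibitem{Li2021} H. Li, ``On $w$-optimization of the split covariance intersection filter,'' arXiv preprint, Jan. 2021.
\bibitem{Li2026} H. Li, ``Guaranteed fast implementation of the split covariance intersection filter: Nested Newton method thanks to the fourth-order convexity of $w$-optimization,'' arXiv:2606.09505, 2026.
\bibitem{Cros} C. Cros, P.-O. Amblard, C. Prieur, and J.-F. Da Rocha, ``Revisiting split covariance intersection: Correlated components and optimality,'' arXiv:2501.07915, 2025.
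\bibitem{Reinhardt} M. Reinhardt, B. Noack, P. O. Arambel, and U. D. Hanebeck, ``Minimum covariance bounds for the fusion under unknown correlations,'' \emph{IEEE Signal Process. Lett.}, vol.~22, 2015.
\bibitem{vH} R. van Handel, ``On the subgaussian comparison theorem,'' arXiv:2512.18588, 2025.
\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, ``The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems,'' \emph{J. Funct. Anal.}, vol.~214, 2004.
\bibitem{CHI} H.-B. Chen, F.-H. Ho, and V. Issa, ``Free energy of non-convex vector spin glasses,'' arXiv:2610.18744, 2026.
\bibitem{Pinelis} I. Pinelis, ``Optimal tail comparison based on comparison of moments,'' in \emph{High Dimensional Probability}. Birkh\"auser, 1998.
\bibitem{Ruschendorf} L. R\"uschendorf, ``Random variables with maximum sums,'' \emph{Adv. Appl. Probab.}, vol.~14, 1982.
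\bibitem{KMSW} A. Kleiner, B. Moldovanu, P. Strack, and M. Whitmeyer, ``The extreme points of fusions,'' arXiv preprint, 2024.
\bibitem{vH2} R. van Handel, ``Shephard's inequalities, Hodge--Riemann relations, and a conjecture of Fedotov,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2023.
\bibitem{McMullen} P. McMullen, ``On simple polytopes,'' \emph{Invent. Math.}, vol.~113, pp. 419--444, 1993.
\bibitem{Timorin} V. A. Timorin, ``An analogue of the Hodge--Riemann relations for simple convex polytopes,'' \emph{Russian Math. Surveys}, vol.~54, pp. 381--426, 1999.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.
\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
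\bibitem{Grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\bibitem{Anderson} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.
\end{thebibliography}

\end{document}
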